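# Distribution-Free Control Limits for Window-Based Process Monitoring with Optimal Calibration Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned monitoring scores, such as the deep canonical correlation score of Song et al. (2025), are computed on windows of $n$ signals. Their control limits must be estimated from $N$ in-control signals. This paper determines how large $N$ must be when the in-control signals are i.i.d. from an unknown law and the score is arbitrary but fixed before calibration. We require a false-alarm probability of at most $\alpha$. We also require an alarm, with probability at least $1/2$, on every window that the known-distribution chart would reject at level $\alpha/\Gamma$, $\Gamma\ge16$, even after any $t$ of its signals were changed. The smallest ratio $N/n$ that suffices for all window lengths is, up to absolute constants,

$$\alpha^{-1/(t+1)}+\frac{\log(1/\alpha)}{\log\Gamma}.$$

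Calibration on disjoint windows needs a ratio of about $1/\alpha$. A margin of one signal therefore takes its square root, and a margin of $\log(1/\alpha)$ signals reduces it to a logarithm. The optimal order is attained by resampling windows, and the lower bound applies to every procedure. We also guarantee the in-control run length conditionally on the calibration data. The main tool is a dimension-free mixing inequality for Hamming neighborhoods.

*Keywords:* In-situ process monitoring, Phase I sample size, Conformal prediction, Subsampling, Intersecting families.

## 1 Introduction

In-situ monitoring replaces slow offline inspection with a score computed from process signals. When the score comes from a neural network, its in-control distribution has no usable formula. The control limit must then be estimated from in-control data, which are often scarce. How much of this Phase I data a chart needs is a long-standing question in statistical process control (Jensen et al., 2006).

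Song et al. (2025) provide a clear instance. They train a Deep Canonical Correlation Analysis (DCCA) model (Andrew et al., 2013) on pairs of spectra and CT scans. Online, they match each signal to a stored scan and raise an alarm when the canonical correlation over a window is low. A main advantage they report is Type-I error control without normality. Their case study has only about 18 validation signals, so they set the limit from 200 overlapping windows of length 8, resampled from those signals. Their theory concerns the training loss and leaves this step open. Can resampled windows certify a false-alarm probability that disjoint windows cannot?

There are two established routes to exact validity. The first splits the calibration data into $k=N/n$ disjoint windows and uses an order statistic, as in tolerance limits and conformal prediction (Wilks, 1941; Vovk et al., 2005). It has no finite limit unless $k\ge1/\alpha-1$. The second permutes the online and calibration signals together. The permuted windows then contain abnormal signals, which can remove all power (Section 2.1). Lee et al. (2024) obtain exact batch prediction bounds from small samples for monotone functions of scalar scores. A canonical correlation is not given in that form.

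Resampling is the usual practical choice. Gandy and Kvaløy (2013) use the bootstrap for asymptotic conditional guarantees, and Cobb et al. (2022) calibrate drift detectors by sampling windows without replacement. The general analysis of subsampling (Politis and Romano, 1994) rests on the blocking argument of Hoeffding (1963), which credits the overlapping windows with only $k$ independent observations. This is unavoidable without a further idea: we show that the plain resampled limit can have false-alarm probability near $n/(N+n)$ at every nominal level.

This paper shows that the obstacle comes from alarms that depend on a few individual signals. If an alarm must survive changing $t$ signals, the floor of order $1/k$ becomes $(12/(k+1))^{t+1}$ plus a term exponentially small in $k$. This holds for every score and every window length. Matching lower bounds then determine the necessary calibration sample size up to absolute constants, simultaneously in the level, the margin and the permitted conservativeness. To our knowledge, both this law and the inequality behind it are new.

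Section 2 formulates the problem and the procedure. Section 3 states the guarantees, and Section 4 applies them to the DCCA monitor. Section 5 concludes. The proofs are in Appendix A.

## 2 Methodology

### 2.1 Problem Formulation

Signals take values in an arbitrary measurable space $\mathcal X$. A *score* is a measurable function $S:\mathcal X^n\to\mathbb R$, fixed before calibration, whose large values suggest a fault. For a learned score, we condition on the separate training set.

The calibration sample $R$ consists of $N=kn$ signals, arranged in $k$ rows and $n$ columns. The online window $W$ forms one more row, and we write $K=k+1$. Unless stated otherwise, all these signals are i.i.d. from an unknown law $P$ when the process is in control. Let $d$ denote Hamming distance.

If $P$ were known, one would use the *oracle p-value*

$$p_P(w)=P^{\otimes n}\{v:S(v)\ge S(w)\}.$$

A window $w$ is *$(t,a)$-deep* if $p_P(w')\le a$ for every $w'$ with $d(w,w')\le t$.

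**Definition 1.** A *rule* is a possibly randomized decision based on $S$, $R$ and the online window.

- It is *valid at level $\alpha$* if its in-control alarm probability, averaged over $R$, is at most $\alpha$ for all $S$ and $P$.
- It is *$(t,\Gamma)$-faithful* if, for all $S$ and $P$, it alarms at each fixed $(t,\alpha/\Gamma)$-deep window with probability at least $1/2$, where $R\sim P^{\otimes N}$.

Let $k^*(\alpha,t,\Gamma)$ be the least integer $k\ge1$ for which a valid and faithful rule exists for every $n$ and $\mathcal X$.

Faithfulness needs no model of the fault. Under any out-of-control law, the power is at least half the probability of a deep window.

The permutation test based on $S$ shows why this requirement has content. Let $P$ be concentrated at zero, and let $S$ indicate that the window contains a one. The all-ones window is $(n-1,0)$-deep, but its permutation p-value is at least $1-e^{-n/K}$.

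### 2.2 Score Brackets

**Definition 2.** Two real functions $(S^-,S^+)$ on windows form a *bracket of order $t$* if

$$S^-(w)\le S^+(v)\quad\text{whenever }d(w,v)\le t.$$

For $t=0$ one can take $S^-=S^+=S$. For general $t$ there are three natural constructions.

- **Shift.** If changing one signal changes $S$ by at most $c$, take $S^-=S$ and $S^+=S+tc$. A stability margin is used similarly for the jackknife by Barber et al. (2021).
- **Deletion.** If $S$ is also defined on $n-t$ signals, let $S^-$ and $S^+$ be its minimum and maximum over all deletions of $t$ signals. The property holds because $w$ and $v$ share a subwindow of length $n-t$.
- **Replacement.** Take $S^+=S$. Let $S^-(W)$ be the minimum of $S$ after replacing at most $t$ entries of $W$ by calibration signals from the same columns.

The first two are *fixed* brackets, meaning that they do not depend on the data. The third is available for every score. To cover it, call a choice of one entry from each column of the $K\times n$ array a *pool window*. We allow a bracket to depend on the unordered columns of this array, and require its inequality only for pool windows whose choices differ in at most $t$ columns.

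### 2.3 Offline Calibration and Online Monitoring

A *transversal* chooses one calibration signal from each column. Define

$$\pi(W)=k^{-n}\,\#\{\text{transversals }V:\ S^+(V)\ge S^-(W)\}.$$

The chart with nominal level $x$ alarms when $\pi(W)\le x$. For each of the three brackets above, this compares $S^-(W)$ with a limit computed offline. Algorithm 1 is the Monte Carlo version.

> **Algorithm 1: Bracketed control limit**
>
> **Input:** $R$, a bracket, and integers $1\le j\le B$.
>
> 1. Draw $B$ independent uniform transversals $V_1,\dots,V_B$.
> 2. Let $\tau$ be the $j$-th largest of $S^+(V_1),\dots,S^+(V_B)$.
> 3. Alarm on an online window $W$ if $S^-(W)>\tau$.

For a fixed bracket, $\mathbb E\,\pi(w)=P^{\otimes n}\{S^+\ge S^-(w)\}$. By Markov's inequality, the chart $\{\pi\le x\}$ alarms with probability at least $1-\delta$ at any $w$ for which this mean is at most $\delta x$. The difficulty lies in bounding false alarms.

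## 3 Theoretical Guarantees

Given the pooled data, the online window is a uniform word in $[K]^n$. The transversals are the words that differ from it in every coordinate. We therefore begin with a statement about such pairs of words. For $\eta>0$, set

$$\Delta_{K,t}(\eta)=\Big(\frac{12}{K}\Big)^{t+1}+e^{-\eta K/30}.$$

**Theorem 1 (Mixing after enlargement).** *Let $K\ge30$, $n\ge1$, $t\ge0$ and $\eta>0$. Let $(w,v)$ be a uniformly random pair of words in $[K]^n$ that differ in every coordinate. Let $F,G:[K]^n\to[0,1]$ have means $\gamma$ and $\beta$, and let $A_t$ be the set of words within distance $t$ of $\{G>0\}$. Then*

$$\mathbb E\big[F(w)\,\mathbb 1\{v\in A_t\}\big]\ \ge\ e^{-\eta}\Big(\beta\gamma-\Delta_{K,t}(\eta)\sqrt{\beta\gamma}\Big).$$

The expander mixing lemma (Alon and Chung, 1988) gives this bound with $\eta=0$ and error coefficient $1/(K-1)$. Theorem 1 says that enlarging one set by $t$ essentially raises that coefficient to the power $t+1$, whatever the value of $n$. Reverse hypercontractivity (Mossel et al., 2013) does not apply, because the event $w_i=v_i$ has probability zero.

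Suppose that any two words of a family agree in at least $t+1$ places. Taking $F=G$ to be its indicator and letting $\eta\to\infty$ bounds its density by $(12/K)^{t+1}$. The exact bound for $K\ge t+2$ is $K^{-(t+1)}$ (Ahlswede and Khachatrian, 1998; Frankl and Tokushige, 1999). Theorem 1 is thus a counting version of that intersection theorem.

Related results for codes appear in Keevash and Long (2014), whose counts lose factors exponential in $n$, and in Keevash et al. (2021). Our proof couples one coordinate at a time, in the tradition of Marton (1986). Allowing a few exceptional elements is also central to the spread lemma of Alweiss et al. (2021).

Theorem 1 yields the false-alarm guarantee.

**Theorem 2 (False-alarm probability).** *Let $K\ge30$, and use a bracket of order $t$. Suppose that the law of the $K\times n$ array is invariant under separate permutations of each column. For all $\epsilon,\eta>0$ and $x\in[0,1]$,*

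$$\mathbb P\{\pi(W)\le x\}\le(1+\epsilon)\Big(e^\eta x+\epsilon^{-1/2}\Delta_{K,t}(\eta)\Big).\tag{1}$$

*Algorithm 1 satisfies the same bound with $x=j/(B+1)$.*

*If the signals are i.i.d. and the bracket is fixed, transversals may be replaced by windows drawn without replacement from all $N$ signals. Both bounds then hold with an extra factor of $2$.*

The invariance assumption allows the in-control law to depend on the position within a window. Taking $\eta=\epsilon$ and using $e^\epsilon+\epsilon\le(1+\epsilon)^2$ shows that the nominal level is nearly an upper bound.

**Corollary 1.** *In the setting of (1), let $\alpha\in(0,1)$, $\epsilon\in(0,1/2]$ and $M=2/(\epsilon^{3/2}\alpha)$. If*

$$K\ge\max\{12M^{1/(t+1)},\ 30\epsilon^{-1}\log M\},$$

*then $\mathbb P\{\pi(W)\le\alpha\}\le(1+\epsilon)^3\alpha$.*

The main result shows that no rule can improve this dependence on $\alpha$ and $t$.

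**Theorem 3 (Optimal calibration sample size).** *For all $\alpha\in(0,1)$, integers $t\ge0$ and $\Gamma\ge16$,*

$$k^*\ge\max\Big\{\frac{(2\alpha)^{-1/(t+1)}}{e}-1,\ \ \frac{\log(1/\alpha)}{4\log(4\Gamma)}-\frac12\Big\},$$

$$k^*\le\max\Big\{30,\ \ 12\Big(\frac8\alpha\Big)^{1/(t+1)},\ \ \frac{30\log(8/\alpha)}{\log(\Gamma/8)}\Big\}.$$

*Consequently, with absolute constants,*

$$k^*(\alpha,t,\Gamma)\asymp\alpha^{-1/(t+1)}+\frac{\log(1/\alpha)}{\log\Gamma}.$$

*The upper bound is attained by the replacement bracket with nominal level $2\alpha/\Gamma$.*

The first term is the cost of rare signals that the calibration sample may miss. It is necessary for every $n>t$. The second is the cost of not knowing the bulk of $P$ exactly, and its lower bound uses long windows. For small $\alpha$, the main regimes are as follows.

| Margin $t$ | Slack $\Gamma$ | Necessary and sufficient order of $N$ |
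|---|---|---|
| $0$ | constant | $n/\alpha$ |
| $1$ | constant | $n/\sqrt\alpha$ |
| $\lceil\log(1/\alpha)\rceil$ | constant | $n\log(1/\alpha)$ |
| $\lceil\log(1/\alpha)\rceil$ | $\alpha^{-c}$, with $c>0$ fixed | $n$ |

A deployed chart reuses one calibration sample, so its performance conditional on that sample also matters.

**Theorem 4 (Conditional run length).** *Let the signals be i.i.d., and use a fixed bracket of order $t$. Let $\alpha,\delta\in(0,1)$ and $\epsilon\in(0,1/4]$. Choose an integer $\ell\ge29$ with $\Delta_{\ell+1,t}(\epsilon)\le\epsilon\alpha$, and suppose that*

$$k\ge\ell\,\lceil8\epsilon^{-2}\log(1/\delta)\rceil.$$

*Then, with probability at least $1-\delta$ over $R$,*

$$\mathbb P\{\pi(W)\le(1-3\epsilon)\alpha\mid R\}\le\alpha.$$

*On this event, the in-control average run length over successive disjoint windows is at least $1/\alpha$ windows.*

For fixed $\epsilon$ and $\alpha,\delta\le1/2$, it suffices to take $k$ of order

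$$\big(\alpha^{-1/(t+1)}+\log(1/\alpha)\big)\log(1/\delta).$$

At $t=0$ this is the order of Wilks' tolerance limit. Appendix A.5 shows that, for fixed $t$ and small $\alpha$, every faithful rule with such a conditional guarantee needs this order.

## 4 Case Study: The DCCA Monitor

This section is analytical and uses no new data. In Song et al. (2025), each signal $x$ produces a feature pair $(f(x),g(y'))\in\mathbb R^p\times\mathbb R^p$. Here $f$ and $g$ are the trained networks, and $y'$ is the scan paired with the nearest training signal. The window statistic is

$$H_{n,p}=\big\|\hat\Sigma_{11}^{-1/2}\hat\Sigma_{12}\hat\Sigma_{22}^{-1/2}\big\|_*,$$

where the $\hat\Sigma$'s are the sample covariance blocks and $\|\cdot\|_*$ is the nuclear norm. Given the training set, $S=-H_{n,p}$ is a fixed score.

### 4.1 The Plain Resampled Limit

**Proposition 1.** *Let $N\ge n\ge p+2$. Consider a rule that draws windows without replacement from $N$ calibration feature pairs. Suppose that it alarms whenever the online $H_{n,p}$ is below all resampled values, as every empirical lower-quantile rule does. The supremum of its false-alarm probability over i.i.d. laws of feature pairs is at least $n/(N+n)$.*

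With $n=8$, $p=6$ and $N=18$, this is about $0.31$, against the nominal $0.1$. The statement concerns the worst case and does not contradict the error rate that Song et al. observed. It shows that drawing more windows cannot produce a distribution-free guarantee.

### 4.2 A Corrected Limit

Let $H^\kappa$ be the statistic obtained by adding $\kappa I$, with $\kappa>0$, to $\hat\Sigma_{11}$ and $\hat\Sigma_{22}$. Covariances are normalized by $1/n$.

**Proposition 2.** *If all feature vectors have Euclidean norm at most one, changing one signal changes $H^\kappa$ by at most*

$$c=6(\kappa^{-1}+\kappa^{-2})/n.$$

Lowering the resampled limit for $H^\kappa$ by $tc$ therefore gives a shift bracket. Theorems 2 and 4 then apply under their sample-size conditions, with no additional online computation. For fixed $t$ and $\kappa$, the correction is $O(1/n)$ and does not depend on $p$. Without regularization or bounded features, one can use the deletion bracket, provided that the shortened windows still give a defined score.

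For a numerical illustration, take $K=400$, $t=3$ and $\epsilon=\eta=1$ in (1). Nominal level $9\times10^{-7}$ then gives a false-alarm probability below $10^{-5}$, using $399n$ calibration signals. Disjoint windows require $99{,}999\,n$.

## 5 Conclusion

For i.i.d. in-control signals and an arbitrary fixed window score, we determined the calibration sample size needed for distribution-free monitoring, up to absolute constants. Resampled windows attain it once alarms must survive the change of a few signals.

The results have limits. The constants are not optimized, so the numerical gain appears at small $\alpha$. The condition $K\ge30$ excludes the very small validation set of Song et al. (2025). The deletion and replacement brackets cost up to $\binom nt$ and $\sum_{i\le t}\binom nik^i$ score evaluations per window. Serially dependent signals are not covered, and the sharp dependence of the conditional guarantee on $t$ remains open.

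## 6 Data Availability Statement

No data were generated or analyzed.

## References

Ahlswede, R. and Khachatrian, L. H. (1998). The diametric theorem in Hamming spaces: optimal anticodes. *Advances in Applied Mathematics*, 20.

Alon, N. and Chung, F. R. K. (1988). Explicit construction of linear sized tolerant networks. *Discrete Mathematics*, 72.

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194.

Andrew, G., Arora, R., Bilmes, J., and Livescu, K. (2013). Deep canonical correlation analysis. *ICML*.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49.

Cobb, O., Van Looveren, A., and Klaise, J. (2022). Sequential multivariate change detection with calibrated and memoryless false detection rates. *AISTATS*.

Frankl, P. and Tokushige, N. (1999). The Erdős–Ko–Rado theorem for integer sequences. *Combinatorica*, 19.

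Gandy, A. and Kvaløy, J. T. (2013). Guaranteed conditional performance of control charts via bootstrap methods. *Scandinavian Journal of Statistics*, 40.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Jensen, W. A., Jones-Farmer, L. A., Champ, C. W., and Woodall, W. H. (2006). Effects of parameter estimation on control chart properties: a literature review. *Journal of Quality Technology*, 38.

Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2021). Forbidden intersections for codes. arXiv:2103.05050.

Keevash, P. and Long, E. (2014). Frankl–Rödl type theorems for codes and permutations. arXiv:1402.6294.

Lee, Y., Tchetgen Tchetgen, E., and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32.

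Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis*, 23.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22.

Song, X., Sun, W., Kayitmazbatir, M., and Jin, J. (2025). Quality-ensured in-situ process monitoring with deep canonical correlation analysis. arXiv:2509.19652.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12.

## Appendix A: Proofs of Theoretical Results

### A.1 One-Coordinate Inequalities

In this subsection, $a,b:[K]\to[0,\infty)$ satisfy $\mathbb Ea^2=\mathbb Eb^2=1$ under the uniform law. Their means satisfy $\bar a,\bar b\le1$.

**Lemma A.1.** *Suppose that, for all $y\ge0$,*

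$$|\psi(y)|\le c_1|y-1|,\qquad\psi(y)\le c_0(y-1)+c_2(y-1)^2,$$

*where $c_0,c_1,c_2\ge0$ and $c_1/2+c_2\le1/4$. Then $\mathbb E[a(\bar b+\psi(b))]\le1$.*

*Proof.* Put $D_a=\mathbb E(a-1)^2=2(1-\bar a)$, and define $D_b$ in the same way. Then

$$\bar a\bar b\le(\bar a+\bar b)/2=1-(D_a+D_b)/4.$$

By Cauchy–Schwarz,

$$\mathbb E[a\psi(b)]=\mathbb E[(a-1)\psi(b)]+\mathbb E\psi(b)\le c_1\sqrt{D_aD_b}+c_0(\bar b-1)+c_2D_b.$$

The right side is at most $(D_a+D_b)/4$. Adding the two bounds proves the claim. ∎

Call a symbol $j$ *heavy* if $b_j>2$, and *light* otherwise. Draw $w$ uniformly from $[K]$. If $w$ is heavy, draw $u$ uniformly from $[K]$ and put $\lambda=1$. If $w$ is light, draw $u$ uniformly from $[K]\setminus\{w\}$ and put $\lambda=(K-1)/(K-b_w^2)$.

**Lemma A.2.** *If $K\ge30$, then*

$$\mathbb E[\lambda a_w^2b_u^2]=1,\qquad\mathbb E\big[(K/12)^{\mathbb 1\{u=w\}}\lambda a_wb_u\big]\le1,\qquad\mathbb E\big[\lambda^{1+K/30}a_wb_u\big]\le1.$$

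*Proof.* For both kinds of symbol, $\lambda\,\mathbb E[b_u^2\mid w]=1$. This gives the identity.

For $y\in[0,2]$, put $r=|y-1|\le1$ and

$$h(y)=\frac{y^2-y}{K-y^2},\qquad q(y)=\frac K{30}\cdot\frac{y^2-1}{K-y^2}.$$

If $w$ is light and $y=b_w$, then

$$0\le\lambda\,\mathbb E[b_u\mid w]=\frac{K\bar b-y}{K-y^2}\le\bar b+h(y),\qquad\lambda^{K/30}\le e^{q(y)}.\tag{2}$$

The last inequality uses $\lambda=1+(y^2-1)/(K-y^2)$. Direct calculation gives

$$h=\frac{y-1}{K-1}+\frac{(K+y)r^2}{(K-y^2)(K-1)},\qquad q=\frac{K(y-1)}{15(K-1)}+\frac{K(K+2y+1)r^2}{30(K-y^2)(K-1)}.$$

For $K\ge30$, the coefficients of $r^2$ are at most $32/754$ and $35/754$. Both are below $0.05$. The definitions also give $|h|\le r/13$ and $|q|\le3r/26$.

*First inequality.* If $w$ is heavy, then

$$\mathbb E\big[(K/12)^{\mathbb 1\{u=w\}}b_u\mid w\big]\le\bar b+b_w/12.$$

Set $\psi=h$ on $[0,2]$ and $\psi(y)=y/12$ for $y>2$. In the latter range, $y/12\le(y-1)/6\le(y-1)^2/6$. Lemma A.1 therefore applies with $c_0=1/(K-1)$ and $c_1=c_2=1/6$. Together with (2), it proves the first inequality.

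*Second inequality.* Set $\psi=\bar b(e^q-1)+e^qh$ on $[0,2]$, and $\psi=0$ elsewhere. By (2), the expectation is at most $\mathbb E[a(\bar b+\psi(b))]$.

On $[0,2]$ we have $e^q-1\le q+q^2$, $q^2\le0.014r^2$ and $|e^q-1|\le0.13r$. Hence

$$|\psi|\le(0.13+1.13/13)r\le0.22r,$$

$$\psi\le\bar b(q+q^2)+h+0.01r^2\le c_0(y-1)+0.124r^2,$$

where $c_0=(1+\bar bK/15)/(K-1)\ge0$. These bounds, with $r=|y-1|$, hold trivially for $y>2$. Since $0.11+0.124<1/4$, Lemma A.1 applies. ∎

### A.2 Proof of Theorem 1

Assume $\beta\gamma>0$, since otherwise there is nothing to prove. Write $\Delta=\Delta_{K,t}(\eta)$.

**Step 1: Factorization.** For a prefix $w_{<i}$, let $F_i(j)$ be the average of $F$ over words beginning with $(w_{<i},j)$, divided by its average over words beginning with $w_{<i}$. Put $F_i\equiv1$ if the denominator vanishes. Define $G_i$ from $G$ and a prefix $u_{<i}$ in the same way. Each of these functions has mean one on $[K]$, and

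$$\prod_{i=1}^nF_i(w_i)G_i(u_i)=\frac{F(w)G(u)}{\beta\gamma}\le\frac1{\beta\gamma}.\tag{3}$$

**Step 2: A reference law.** Generate three words $(w,u,v)$ one coordinate at a time. At step $i$, draw $(w_i,u_i)$ as in Lemma A.2, with $a=\sqrt{F_i}$ and $b=\sqrt{G_i}$. Let $\lambda_i$ be the associated factor. If $u_i\ne w_i$, set $v_i=u_i$. Otherwise draw $v_i$ uniformly from $[K]\setminus\{w_i\}$. Call the resulting law $\mathbb Q$.

Given the past and $w_i$, the symbol $v_i$ is uniform on $[K]\setminus\{w_i\}$, whether $w_i$ is heavy or light. So under $\mathbb Q$, the pair $(w,v)$ has the law in the theorem. Put

$$Z=\#\{i:u_i=w_i\}=d(u,v),\qquad\Lambda=\prod_i\lambda_i.$$

**Step 3: A change of measure.** Multiply the transition probabilities at step $i$ by $\lambda_iF_i(w_i)G_i(u_i)$. The identity in Lemma A.2 shows that this defines a probability law $\nu$. By (3),

$$\frac{d\nu}{d\mathbb Q}=\frac{\Lambda F(w)G(u)}{\beta\gamma}.\tag{4}$$

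Under $\nu$, the two inequalities of Lemma A.2 say that each of

$$\frac{(K/12)^{\mathbb 1\{u_i=w_i\}}}{\sqrt{F_i(w_i)G_i(u_i)}}\qquad\text{and}\qquad\frac{\lambda_i^{K/30}}{\sqrt{F_i(w_i)G_i(u_i)}}$$

has conditional mean at most one given the past. Their products over $i$ therefore have mean at most one. By (3),

$$\mathbb E_\nu(K/12)^Z\le(\beta\gamma)^{-1/2},\qquad\mathbb E_\nu\Lambda^{K/30}\le(\beta\gamma)^{-1/2}.$$

Markov's inequality gives

$$\nu\{Z\le t,\ \Lambda\le e^\eta\}\ge1-\Delta/\sqrt{\beta\gamma}.$$

**Step 4: Conclusion.** If $G(u)>0$ and $Z\le t$, then $v\in A_t$. Using (4) and $G\le1$,

$$\nu\{Z\le t,\ \Lambda\le e^\eta\}\le\frac{e^\eta}{\beta\gamma}\,\mathbb E_{\mathbb Q}\big[F(w)\mathbb 1\{v\in A_t\}\big].$$

The last two displays prove the theorem. ∎

### A.3 Proof of Theorem 2

Permute each column independently and uniformly. This changes neither the law of the array nor the bracket. Conditional on the original array, the online window is then a uniform word $w\in[K]^n$, and

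$$\pi(w)=\mathbb P\{S^+(v)\ge S^-(w)\mid w\},$$

with $(w,v)$ as in Theorem 1.

Let $E=\{w:\pi(w)\le x\}$ have density $\phi>0$. List its words in decreasing order of $S^-$. Let $G$ give weight one to an initial segment and a fractional weight to at most one further word, so that its mean is $\beta=\phi/(1+\epsilon)$. Put $F=\mathbb 1_E-G$, which has mean $\gamma=\epsilon\beta$.

Whenever $G(u)>0$ and $F(w)>0$, we have $S^-(u)\ge S^-(w)$. By the bracket property, $F(w)>0$ and $v\in A_t$ together imply $S^+(v)\ge S^-(w)$. Theorem 1 now gives

$$x\gamma\ge\mathbb E[F(w)\pi(w)]\ge e^{-\eta}\big(\beta\gamma-\Delta\sqrt{\beta\gamma}\big).$$

Thus $\beta\le e^\eta x+\epsilon^{-1/2}\Delta$. Multiplying by $1+\epsilon$ and averaging over the array proves (1). Write its right side as $C_1x+C_0$.

*Monte Carlo version.* Given the data, Algorithm 1 alarms with probability

$$\mathbb P\{\mathrm{Bin}(B,\pi)<j\}=\mathbb P\{\xi>\pi\},$$

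where $\xi$ is the $j$-th smallest of $B$ independent uniform variables. Since $\mathbb E\xi=j/(B+1)$, the total probability is at most $C_1j/(B+1)+C_0$.

*Sampling from all $N$ signals.* Let $\bar\pi$ be the corresponding p-value. Arrange the calibration signals uniformly at random in the array. Then $\bar\pi=\mathbb E[\pi\mid R,W]$. For $x>0$, Jensen's inequality gives

$$x\,\mathbb P\{\bar\pi\le x\}\le\mathbb E(2x-\bar\pi)_+\le\mathbb E(2x-\pi)_+\le\int_0^{2x}(C_1y+C_0)\,dy.$$

Hence $\mathbb P\{\bar\pi\le x\}\le2(C_1x+C_0)$. The case $x=0$ follows by taking a limit. This bound is affine in $x$, so the Monte Carlo argument applies to it too. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Let $K$ be the ceiling of the stated maximum, so that $k=K-1$ is at most that maximum. Use the replacement bracket with $x=2\alpha/\Gamma$. Take $\epsilon=1$ and $\eta=\log(\Gamma/8)$ in (1). Each term of $\Delta_{K,t}(\eta)$ is at most $\alpha/8$, so the false-alarm probability is at most $2(\alpha/4+\alpha/4)=\alpha$.

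For faithfulness, let $O=\{v:p_P(v)\le\alpha/\Gamma\}$. This set is upward closed in $S$ and has probability at most $\alpha/\Gamma$. If $w$ is deep, then $S^-(w)=S(w')$ for some $w'\in O$. So $\pi(w)$ is at most the fraction of transversals in $O$. That fraction has mean at most $\alpha/\Gamma$, and exceeds $2\alpha/\Gamma$ with probability at most $1/2$.

**First lower bound.** Put $j=t+1$ and let $n\ge j$. Take binary signals, with $S$ equal to their sum. When $P$ is concentrated at zero, every window with at least $j$ ones is $(t,0)$-deep. A faithful rule must therefore alarm on each such window with probability at least $1/2$ when $R$ is all zeros.

Now let $P$ be Bernoulli with parameter $q=j/(Kn)$. Validity implies

$$\alpha\ge\frac12\binom njq^j(1-q)^{Kn-j}\ge\frac12\Big(\frac nj\Big)^jq^je^{-j}=\frac12(eK)^{-j}.$$

This rearranges to the first bound.

**Second lower bound.** Let $P_\theta$ be the law on $\{-1,1\}$ with mean $\theta/\sqrt n$, and let $S(w)=n^{-1/2}\sum_iw_i$. Write $\bar\Phi$ for the standard normal upper tail, and define $z>0$ by $\bar\Phi(z)=\alpha/\Gamma$.

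Fix $z'>z$. Changing $t$ signals moves $S$ by at most $2t/\sqrt n$. By the central limit theorem, for large $n$, every $w$ with $S(w)\ge z'$ is $(t,\alpha/\Gamma)$-deep under $P_0$.

Let $m_\theta(w)$ be the alarm probability at such a window when $R\sim P_\theta^{\otimes N}$. Faithfulness and Cauchy–Schwarz give

$$\frac14\le m_0(w)^2\le m_\theta(w)\,\mathbb E_\theta\bigg[\Big(\frac{dP_0^{\otimes N}}{dP_\theta^{\otimes N}}\Big)^2\bigg]=m_\theta(w)\,(1-\theta^2/n)^{-kn}.$$

Apply validity under $P_\theta$ with $\theta>0$ fixed. Letting $n\to\infty$ and then $z'\downarrow z$ yields

$$\alpha\ge\tfrac14e^{-k\theta^2}\bar\Phi(z-\theta)\ge\tfrac14e^{\theta z-(k+1/2)\theta^2}\,\frac\alpha\Gamma.$$

The choice $\theta=z/(2k+1)$ gives $4k+2\ge z^2/\log(4\Gamma)$.

Finally, Cauchy–Schwarz between $N(z,1)$ and $N(0,1)$ on $[z,\infty)$ gives $1/4\le e^{z^2}\bar\Phi(z)$. Hence $z^2\ge\log(\Gamma/(4\alpha))\ge\log(1/\alpha)$, which proves the second bound.

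The order statement follows because $k^*\ge1$, $\alpha^{-1/(t+1)}\ge1$, and both $\log(4\Gamma)$ and $\log(\Gamma/8)$ are comparable to $\log\Gamma$ for $\Gamma\ge16$. ∎

### A.5 Proof of Theorem 4

Choose $s$ such that

$$\beta:=P^{\otimes n}\{S^-\ge s\}\ge\alpha\ge P^{\otimes n}\{S^->s\}.$$

Let $Y_k$ be the fraction of transversals with $S^+\ge s$. If $Y_k>(1-3\epsilon)\alpha$, then an alarm requires $S^-(W)>s$. It therefore suffices to prove that

$$\mathbb P\{Y_k\le(1-3\epsilon)\alpha\}\le\delta.$$

**Step 1: A truncated mean with $\ell$ rows.** Condition on a pool of $\ell+1$ rows as in Appendix A.3, and write $\Delta=\Delta_{\ell+1,t}(\epsilon)$. Let $A=\{w:S^-(w)\ge s\}$ have density $\hat\beta$. Put

$$Y(w)=\mathbb P\{S^+(v)\ge s\mid w\},$$

which is at least $\mathbb P\{v\in A_t\mid w\}$.

Apply Theorem 1 with $G=\mathbb 1_A$ and $F=\mathbb 1_{A\cap\{Y<2\beta\}}$. The mean $\gamma$ of $F$ is at most $\hat\beta$, so

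$$\begin{aligned}
\mathbb E_w[\mathbb 1_A\min(Y,2\beta)]&\ge e^{-\epsilon}\big(\hat\beta\gamma+2\beta(\hat\beta-\gamma)-\Delta\hat\beta\big)\\
&\ge e^{-\epsilon}\big(\hat\beta\min(\hat\beta,2\beta)-\Delta\hat\beta\big)\\
&\ge e^{-\epsilon}\big(2\beta\hat\beta-\beta^2-\Delta\hat\beta\big).
\end{aligned}$$

Now average over the pool. Since $W$ is independent of the calibration rows, the left side becomes $\beta\,\mathbb E\min(Y_\ell,2\beta)$. Also $\mathbb E\hat\beta=\beta$. Therefore

$$\mathbb E\min(Y_\ell,2\beta)\ge e^{-\epsilon}(\beta-\Delta)\ge(1-\epsilon)^2\beta.$$

**Step 2: Amplification.** We use Hoeffding's blocking argument. Let $m=\lceil8\epsilon^{-2}\log(1/\delta)\rceil$. Permute each calibration column at random and form $m$ disjoint blocks of $\ell$ rows. Their transversal fractions $Y^{(1)},\dots,Y^{(m)}$ are independent copies of $Y_\ell$, and $\mathbb E[Y^{(i)}\mid R]=Y_k$.

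The variables $Z_i=\min(Y^{(i)},2\beta)/(2\beta)$ lie in $[0,1]$ and have mean at least $q=(1-\epsilon)^2/2$. By Jensen's inequality,

$$\mathbb E\,e^{-\epsilon mY_k/(2\beta)}\le\mathbb E\,e^{-\epsilon\sum_iZ_i}\le e^{-mq(1-e^{-\epsilon})}.$$

Markov's inequality and $1-e^{-\epsilon}\ge\epsilon-\epsilon^2/2$ give

$$\mathbb P\{Y_k\le(1-\epsilon)^3\beta\}\le e^{-mq\epsilon^2/2}\le e^{-m\epsilon^2/8}\le\delta.$$

Since $(1-\epsilon)^3\beta\ge(1-3\epsilon)\alpha$, the conditional bound follows. Given $R$, alarms on disjoint in-control windows are i.i.d., which gives the run-length statement. ∎

**Necessity for fixed $t$.** Let $j=t+1$ divide $n$, and suppose that $a=(3\alpha)^{1/j}<1$. Choose a Bernoulli law under which a block of $n/j$ signals contains a one with probability $a$.

A window then has at least $j$ ones with probability at least $3\alpha$. As in Appendix A.4, a faithful rule has conditional false-alarm probability at least $3\alpha/2$ when $R$ is all zeros. This event has probability $(1-a)^{jk}$. A conditional guarantee with confidence $1-\delta$ thus requires

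$$k\ge\frac{\log(1/\delta)}{j\log(1/(1-a))}.$$

For fixed $t$ and $\alpha\to0$, the right side is of order $\alpha^{-1/(t+1)}\log(1/\delta)$.

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $v_i\sim N(0,I_p)$ and $\xi_i\sim\mathrm{Unif}(0,1)$ be independent. Take the feature pairs $(v_i+e^{-M\xi_i}e_1,\ v_i)$, where $e_1$ is the first coordinate vector.

Within a window, let $v^1,\dots,v^p\in\mathbb R^n$ be the centered coordinate vectors of the second view. Let $c$ be the centered version of $(e^{-M\xi_i})_i$. Canonical correlations are the cosines of the principal angles between the spans of the two views. These spans share $v^2,\dots,v^p$, so $H_{n,p}=p-1+\cos\varphi$, where

$$\sin\varphi=\frac{\mathrm{dist}\big(c,\ \mathrm{span}(v^1,\dots,v^p)\big)}{\mathrm{dist}\big(v^1+c,\ \mathrm{span}(v^2,\dots,v^p)\big)}.$$

As $M\to\infty$, the vector $e^{M\min_i\xi_i}c$ tends to a centered coordinate vector. That limit is almost surely outside $\mathrm{span}(v^1,\dots,v^p)$, because $p\le n-2$. Thus $M^{-1}\log\sin\varphi\to-\min_i\xi_i$ almost surely, for each of the finitely many possible windows.

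With probability $n/(N+n)$, the smallest of all the $\xi_i$ belongs to the online window. On that event, for large $M$, the online score is strictly below every resampled score. Fatou's lemma completes the proof. ∎

*Proof of Proposition 2.* Each covariance block has operator norm at most one. Changing one pair changes its uncentered term by at most $2/n$ in nuclear norm, and its product of means by at most $4/n$. Each block therefore changes by at most $6/n$.

For matrices $A,B\succeq\kappa I$, we have the representation

$$A^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(A+sI)^{-1}\,ds,$$

where $\pi$ is here the circle constant. With the resolvent identity, it gives

$$\|A^{-1/2}-B^{-1/2}\|_*\le\frac{\|A-B\|_*}{2\kappa^{3/2}}.$$

Change the three factors in $H^\kappa$ one at a time. Each outer factor contributes at most $3/(n\kappa^2)$, and the middle factor contributes at most $6/(n\kappa)$. Their sum is $c$. ∎
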